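# Matching Bounds on the Precision of Polynomial Bisimulation Functions for Almost All Stable Linear Systems on Fine Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavaei and Frazzoli certify a data-driven symbolic model by searching a template, polynomial in their examples, for an alternating bisimulation function (ABF). We determine how precise such a certificate can be, whatever the amount of data. Consider a linear system with Schur matrix $A$, a uniform grid of pitch $h$, and ABFs that relate every state to its nearest grid point. Let $1-1/T$ be the spectral radius of $A$. For almost every $A$, every even $p\ge2$ and all sufficiently small $h$, the best precision of an ABF of degree at most $p$ is
$$h\,T^{1/p}\Big(\sum_{k\ge0}\|A^k\|^q\Big)^{1/q},\qquad \frac1p+\frac1q=1,$$
up to factors that depend only on the dimension. The model itself has precision $O(\kappa h)$, where $\kappa=\sum_k\|A^k\|$. In each fixed dimension $n\ge3$, the worst case for degree $p$ is of order $\kappa^{1+1/p}h$. A degree of order $\log\kappa$ is therefore sufficient, and in the worst case necessary, to lose only a constant factor. For a three-dimensional worst-case family, we also study relations that are given by one polynomial inequality and are invariant under all rounding errors. For these, the required degree drops to order $\sqrt{\log\kappa}$.

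## 1. Introduction

**Motivations.** A symbolic model can replace a control system in synthesis only after the mismatch between the two has been bounded. Lavaei and Frazzoli [8] obtain such a bound for unknown systems. They round measured transitions to a grid, fix a template for an ABF, and compute its coefficients by a scenario program. Their templates are polynomials of degree two and four, a choice they justify by the polynomial form of the plants.

The guarantee in [8] concerns the number of samples. The template imposes a second limit, which remains with unlimited data: the model may be far more precise than any function in the template can prove. The grid must then be refined, and every new grid point costs further experiments. This paper measures that limit.

**State of the Art.** Bisimulation functions go back to [5]. They are used to build symbolic models in [6, 13], and data-driven versions are surveyed in [12]. For linear systems, a quadratic function of the error describes an invariant ellipsoid. The best ellipsoidal bound on a peak-to-peak gain is the *star norm* of [2], and Venkatesh and Dahleh [15] showed that it can be arbitrarily conservative for stiff systems. Abdelraouf et al. [1] reduced this conservatism numerically with quartic functions in continuous time, and left higher degrees for future work. General results on approximating norms by forms, as used in [11], give only a degree polynomial in the inverse contraction margin. To our knowledge, the order of the loss has not been determined for any degree above two.

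**Original Contributions.** We prove three results.

1. For every stable observable discrete-time linear system, we determine the best peak-to-peak bound that a polynomial of even degree $p$ can certify through the ABF inequalities. The constants depend only on the dimension (Theorem 4.2). The lower bound assumes neither convexity nor homogeneity.
2. We transfer this formula to the symbolic model of [8] on sufficiently fine uniform grids, for almost every Schur matrix and for ABFs that relate each state to its nearest grid point (Theorem 5.1). The lower bound also holds for $C^1$ systems that have such a matrix as the Jacobian at an equilibrium.
3. We give a three-dimensional family that attains the worst case. For its error dynamics, a bisimulation *function* of degree $p$ loses a factor of order $T^{1/p}$. An invariant *relation* of degree $p$ loses only $T^{\Theta(1/p^2)}$ (Theorem 6.2).

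All proofs are collected in the Appendix.

**Relevant Works.** The benchmark for our bounds is the minimal invariant set of [7]. The observation that stiffness defeats ellipsoids is due to [15]. Estimating resolvents through Blaschke products is a standard technique, see [10]. Equidistribution of rounding errors under a nonresonance condition is studied in [16]. The geometrically spaced poles in our last construction follow Newman's rational approximation of $|x|$ [9].

## 2. Discrete-Time Control Systems

### 2.1. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\operatorname{rad}\Omega=\sup_{e\in\Omega}\|e\|$. Sums of sets are Minkowski sums, and $W=[-\frac12,\frac12]^n$. A matrix $A$ is *Schur* if its spectral radius $r(A)$ is less than one. Its *time constant* is then $T=1/(1-r(A))$. Throughout, $p\ge2$ is even, $q=p/(p-1)$, and degree means total degree.

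We use three classical facts [3, 4]. In the first two, $\pi$ is a real polynomial of degree at most $p$ with $|\pi|\le M$ on an interval $I$.

- *Markov's inequality:* $|\pi'|\le 2p^2M/|I|$ on $I$.
- *Chebyshev's inequality:* for $s\ge1$, $|\pi|\le(2s)^pM$ on the concentric interval of length $s|I|$.
- *Kronecker's theorem:* if $A^\top k\notin\mathbb Z^n$ for all nonzero $k\in\mathbb Z^n$, then $A\mathbb Z^n+\mathbb Z^n$ is dense in $\mathbb R^n$.

### 2.2. Systems and Symbolic Models

**Definition 2.1.** A control system is a tuple $\Upsilon=(X,U,f)$, where $X\subset\mathbb R^n$ is compact and nonempty, $U$ is finite and nonempty, and each $f(\cdot,\nu):\mathbb R^n\to\mathbb R^n$ is continuous and maps $X$ into its interior. It is *linear* if $f(x,\nu)=Ax+B\nu$.

When $A$ is Schur, any sufficiently large Lyapunov ellipsoid can serve as $X$.

Let $\mathcal Q$ round to a nearest point of $h\mathbb Z^n$. The symbolic model of pitch $h$ is $\hat\Upsilon=(\hat X,U,\hat f)$, with
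$$\hat X=\mathcal Q(X),\qquad \hat f(\hat x,\nu)=\mathcal Q(f(\hat x,\nu)).$$
We always take $h$ small enough that $\hat f$ maps into $\hat X$. This is the model of [8] on a uniform grid, with discretization parameter $\delta=\sqrt n\,h$.

## 3. Alternating Bisimulation Functions

**Definition 3.1** ([8, 13]). A function $\mathcal V:X\times\hat X\to[0,\infty)$ is an ABF if there are $\sigma>0$, $\gamma\in(0,1)$ and $\rho\ge0$ such that, for all $x\in X$, $\hat x\in\hat X$ and $\nu\in U$,
$$\sigma\|x-\hat x\|^2\le\mathcal V(x,\hat x),\qquad 
\mathcal V\big(f(x,\nu),\hat f(\hat x,\nu)\big)\le\max\{\gamma\mathcal V(x,\hat x),\rho\}.$$
Its *precision* is $\sqrt{\rho/\sigma}$.

We call an ABF *total* if $\mathcal V(x,\mathcal Q(x))\le\rho$ for all $x\in X$. Some such condition is needed, since otherwise the set $\{\mathcal V\le\rho\}$ could be empty. For a total ABF, this set is an approximate alternating bisimulation relation [14] with the stated precision. Let $\epsilon_p(h)$ be the infimum of the precisions of total ABFs that are polynomials in $(x,\hat x)$ of degree at most $p$.

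For a linear system, the scaled error $e=(x-\hat x)/h$ obeys
$$e^+=Ae+w,\qquad w=\frac{f(\hat x,\nu)-\hat f(\hat x,\nu)}{h}\in W. \tag{3.1}$$
Hence any set $\Omega$ with $0\in\Omega$ and $A\Omega+W\subseteq\Omega$ defines a bisimulation relation $\{x-\hat x\in h\Omega\}$. This relation contains all pairs $(x,\mathcal Q(x))$ and has precision $h\operatorname{rad}\Omega$. For Schur $A$, the choice $\Omega=\sum_{k\ge0}A^kW$ shows that the model has precision at most
$$\tfrac{\sqrt n}{2}\,\kappa h,\qquad \kappa=\sum_{k\ge0}\|A^k\|\ \ge T. \tag{3.2}$$

> **Problem 3.2.** Determine $\epsilon_p(h)$, and find the degree that an ABF needs in order to come within a constant factor of (3.2).

## 4. Polynomial Certificates for the Error Dynamics

We first let the rounding error range freely over $W$. We also allow an input and an output matrix, so that the result covers general peak-to-peak bounds. In this section $A,E,C\in\mathbb R^{n\times n}$, the matrix $A$ is Schur, $E\ne0$, and $(C,A)$ is observable. Put
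$$g_k=\|CA^kE\|,\qquad \|g\|_q=\Big(\sum_{k\ge0}g_k^q\Big)^{1/q},\qquad H_p=T^{1/p}\|g\|_q .$$

**Definition 4.1.** A polynomial $v$ is a *certificate of radius $R>0$* if $v(0)\le1$ and, for all $e\in\mathbb R^n$ and $w\in W$,
$$\|Ce\|^2\le R^2v(e), \tag{4.1}$$
$$v(Ae+Ew)\le\max\{v(e),1\}. \tag{4.2}$$

**Theorem 4.2.** *There are constants $c_n,\bar c_n>0$, depending only on $n$, with the following properties.*

*(i) Every certificate of degree at most $p$ has radius at least $c_nH_p$.*

*(ii) There is a certificate of degree $p$ and radius $\bar c_nH_p$. It is a convex sum of squares, and for all $e\in\mathbb R^n$ and $w\in W$ it satisfies*
$$v(Ae+Ew)\le\Big(1-\frac1{4T}\Big)v(e)+\frac1{8T}\le\max\Big\{\Big(1-\frac1{8T}\Big)v(e),\,1\Big\}. \tag{4.3}$$

**Remark 4.3.** The true peak-to-peak gain is of order $\sum_kg_k$. The quantity $H_p$ is the bound that Hölder's inequality gives for $T$ terms of this sum. Thus the degree of the certificate acts as a Hölder exponent. If $A$ is normal and $C=E=I$, then $H_p\le\kappa$ and only a constant is lost. A larger loss requires a transient that is large and much shorter than $T$.

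The theorem rests on two lemmas, both stated in terms of
$$G_k=\sum_{i<k}g_i,\qquad m=\sup_{k\ge1}k^{-1/p}G_k .$$
Observability and Hölder's inequality give $0<m\le\|g\|_q$.

**Lemma 4.4.** *Every certificate of degree at most $p$ has radius*
$$R\ge \frac{T^{1/p}\,m}{42\,n\sqrt{n+1}\,2^n}.$$

The reason is that $v$ must decrease slowly somewhere along the slowest mode. Disturbances can leave that mode and rejoin it quickly, so $v$ is almost constant across the resulting excursions. A polynomial that is this flat on a segment stays small on a much longer one.

The second lemma splits the system by time scales, with bounds that do not depend on the conditioning of its eigenvectors.

**Lemma 4.5.** *There are $J\le n$, numbers $\alpha_1,\dots,\alpha_J\in[\frac1{2T},\frac12]$, and spectral projectors $P_1,\dots,P_J$ of $A$ over $\mathbb C$, with $\sum_jP_j=I$ and $r(AP_j)\le1-\alpha_j$, such that*
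$$\|CA^kP_jE\|\le 39^n\,m\,\alpha_j^{1/q}(1-\alpha_j)^k\qquad(k\ge0), \tag{4.4}$$
$$\|CP_je\|^2\le4\cdot3^n\alpha_j\sum_{k\ge0}\|CA^kP_je\|^2\qquad(e\in\mathbb R^n). \tag{4.5}$$

## 5. Optimal Precision of Polynomial ABFs

From now on $C=E=I$, so that $g_k=\|A^k\|$.

An ABF has more freedom than a certificate. It may depend on $x$ and $\hat x$ separately, and it has to handle only the finitely many rounding errors that occur in $\hat\Upsilon$. Under the following assumption, this freedom does not help on fine grids.

**Assumption 1.** The matrix $A$ is Schur, and $A^\top k\notin\mathbb Z^n$ for every nonzero $k\in\mathbb Z^n$.

The second condition excludes a countable union of proper affine subspaces. It therefore holds for almost every Schur matrix.

**Theorem 5.1.** *(i) If $\Upsilon$ is linear and $A$ is Schur, then $\epsilon_p(h)\le\bar c_nH_p\,h$.*

*(ii) Suppose that $f(x^*,\nu)=x^*$ for some $x^*\in X$ and $\nu\in U$, that $f(\cdot,\nu)$ is $C^1$ near $x^*$, and that its Jacobian $A$ at $x^*$ satisfies Assumption 1. Then there is $h_0>0$, depending on $\Upsilon$ and $p$, such that*
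$$\epsilon_p(h)\ge\tfrac12c_nH_p\,h\qquad\text{for all }h<h_0 .$$

*In particular, both bounds hold for every linear system that satisfies Assumption 1.*

**Remark 5.2.** The robust program of [8] replaces the maximum in Definition 3.1 by an affine function of $\mathcal V$. By (4.3), the ABF in part (i) satisfies this stronger condition. So for linear systems under Assumption 1 and on fine grids, the reformulation costs only a constant factor. Part (ii) applies to every method, including methods that know $f$.

**Corollary 5.3.** *Let $\Upsilon$ be linear with $A$ Schur.*

*(i) We have $\epsilon_p(h)\le\bar c_n\kappa^{1+1/p}h$. If $p\ge\log_2T$, then $\epsilon_p(h)\le2\bar c_n\kappa h$.*

*(ii) Under Assumption 1, for each $p$ and all sufficiently small $\epsilon$, a uniform grid that admits a total polynomial ABF of degree at most $p$ and precision at most $\epsilon$ has*
$$|\hat X|\ge\operatorname{vol}(X)\Big(\frac{c_nH_p}{2\epsilon}\Big)^n .$$

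In [8], each abstract state costs one experiment per input, so part (ii) also bounds the data used by that construction.

## 6. Case Study

**A Fast Transient Beside a Slow Mode.** For $T\ge4$, let
$$A_\star=\begin{bmatrix}0&T&0\\0&0&0\\0&0&\lambda\end{bmatrix},\qquad\lambda=1-\frac1T .$$
Its time constant is $T$, its norm is $T$, and $\kappa=2T-\lambda$.

**Corollary 6.1.** *Let $n\ge3$ and pad $A_\star$ with zeros. For almost every $A$ in a neighbourhood of this matrix, $T\le\kappa\le2T$, and every linear system with matrix $A$ satisfies*
$$\epsilon_p(h)\ge\tfrac1{16}c_n\,\kappa^{1+1/p}h$$
*for each $p$ and all sufficiently small $h$.*

Hence the exponent in Corollary 5.3(i) is optimal. Quadratic and quartic templates certify precisions of order $\kappa^{3/2}h$ and $\kappa^{5/4}h$, although the model has precision $O(\kappa h)$. A bounded loss requires $p$ of order $\log\kappa$.

**Functions Versus Relations.** Controller refinement uses only the relation $\{\mathcal V\le\rho\}$, whereas an ABF makes every higher sublevel set invariant as well. We now measure the cost of this extra requirement.

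Call $\Omega\subset\mathbb R^3$ an *invariant set of degree $p$* if it is bounded, contains $0$, satisfies $A_\star\Omega+W\subseteq\Omega$, and equals $\{v\le1\}$ for a polynomial $v$ of degree at most $p$.

**Theorem 6.2.** *(i) If $\Omega=\{v\le1\}$ is an invariant set of degree $p$ and its polynomial $v$ satisfies (4.2) with $A=A_\star$, then $\operatorname{rad}\Omega\ge10^{-5}\,T^{1+1/p}$.*

*(ii) If $p$ is a multiple of $6$, there is an invariant set of degree $p$ with $\operatorname{rad}\Omega\le9\,T^{1+18/p^2}$. It satisfies $A\Omega+W\subseteq\Omega$ for every $A$ sufficiently close to $A_\star$.*

*(iii) Every invariant set of degree $p$ has $\operatorname{rad}\Omega\ge\frac1{200}\,T^{1+1/(2p^2)}$.*

Together with Theorem 4.2(ii), this gives the following picture for $A_\star$.

| Requirement on $v$ | Best radius, up to constants | Degree for radius $O(T)$ |
|---|---|---|
| $\{v\le t\}$ invariant for all $t\ge1$ | $T^{1+1/p}$ | $\Theta(\log T)$ |
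| $\{v\le1\}$ invariant | $T^{1+\Theta(1/p^2)}$ | $\Theta(\sqrt{\log T})$ |

**Remark 6.3.** Part (i) does not use (4.1), so the gap is not caused by the quadratic lower bound in Definition 3.1. Parts (i) and (iii) concern invariance under all $w\in W$. Part (ii) and Corollary 6.1 apply together to almost all $A$ close enough to $A_\star$. The advantage of relations over ABFs therefore also occurs for actual symbolic models.

## 7. Conclusion

For almost all stable linear systems on fine uniform grids, we determined the best precision of a total polynomial ABF of each even degree, up to constants that depend on the dimension. In dimension three or more, no fixed degree keeps the loss bounded, while a logarithmic degree does. Our constants are exponential in $n$, the threshold $h_0$ is not quantified, and the result on relations is proved for one family only. Whether degree $O(\sqrt{\log T})$ suffices for relations of all stable linear systems of a given dimension remains open.

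## 8. Appendix

**Proof of Lemma 4.4.** Let $v$ be the certificate, and put $\Phi=\max\{v,1\}$ and $F_k=\sum_{i<k}A^iEW$. The set $F_k$ is convex and symmetric. Iterating (4.2) gives
$$\Phi(A^ke+z)\le\Phi(e)\qquad(k\ge1,\ e\in\mathbb R^n,\ z\in F_k). \tag{8.1}$$

Fix $k\ge1$. It suffices to prove the stated bound with $k^{-1/p}G_k$ in place of $m$.

The maximum of the $j$th coordinate over $CF_k$ is half the sum of the absolute entries in the $j$th rows of the matrices $CA^iE$, $i<k$. These $n$ maxima add up to at least $G_k/2$. So some $z_0\in F_k$ has $\|Cz_0\|\ge G_k/(2n)$. By (8.1) with $e=0$ we have $v(z_0)\le1$, and hence $R\ge G_k/(2n)$.

Put $\ell=(n+1)k$, and note that
$$\big(8p^2(n+1)\big)^{1/p}\le6\sqrt{n+1}. \tag{8.2}$$
If $T<4p^2\ell$, then $(T/k)^{1/p}\le6\sqrt{n+1}$, and the bound $R\ge G_k/(2n)$ already suffices. Otherwise set
$$N=\Big\lfloor \frac{T}{4p^2\ell}\Big\rfloor\ \ge\ \frac{T}{8p^2\ell}.$$

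*Step 1: a point of slow decrease.* Let $\mathcal S$ be a real invariant subspace, of dimension one or two, that belongs to an eigenvalue of modulus $1-1/T$. Put $\Omega_t=\{y\in\mathcal S:v(y)\le t\}$, and measure volume inside $\mathcal S$.

For $y\in\Omega_2$, (8.1) and (4.1) give $\|CA^iy\|\le\sqrt2R$ for all $i$. By observability, $\Omega_2$ is bounded. It has positive volume because $v(0)\le1$.

A line in $\mathcal S$ meets $\Omega_2$ in finitely many compact intervals and points. On each such interval $I$ we have $|v-1|\le1$, with $v=2$ at both ends. By Markov's inequality, $v>1$ at points of $I$ closer than $|I|/(2p^2)$ to an end. Integrating over parallel lines gives
$$\operatorname{vol}\Omega_1\le(1-p^{-2})\operatorname{vol}\Omega_2 .$$
On the other hand,
$$\operatorname{vol}(A^{N\ell}\Omega_2)\ge(1-1/T)^{2N\ell}\operatorname{vol}\Omega_2\ge\big(1-\tfrac12p^{-2}\big)\operatorname{vol}\Omega_2 .$$
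So some $y\in\Omega_2$ has $v(A^{N\ell}y)>1$. By (8.1), the numbers $v(A^{j\ell}y)$, $0\le j\le N$, are nonincreasing and lie in $(1,2]$. One of the points $e=A^{j\ell}y$ therefore satisfies
$$1<v(A^\ell e)\le v(e)\le2,\qquad v(e)-v(A^\ell e)\le1/N. \tag{8.3}$$

*Step 2: a flat segment.* The Cayley–Hamilton theorem for $A^k$ gives $A^{nk}=\sum_{j<n}a_jA^{jk}$ with real coefficients $|a_j|\le\binom nj\le2^n$. Let $z=2^{-n}z_0$ and $|s|\le1$. Then $sz\in F_k$, and
$$-sA^{nk}z=\sum_{j<n}A^{jk}(-sa_jz)\in\sum_{j<n}A^{jk}F_k=F_{nk}.$$
Applying (8.1) twice yields
$$\Phi(A^\ell e)\le\Phi(A^ke+sz)\le\Phi(e).$$
By (8.3), all three values exceed one. Thus the polynomial $\pi(s)=v(A^ke+sz)-v(e)$ satisfies $|\pi|\le1/N$ on $[-1,1]$.

*Step 3: extrapolation.* Put $s_0=\frac12N^{1/p}$. Then $|\pi(\pm s_0)|\le1$, directly if $s_0\le1$ and by Chebyshev's inequality otherwise. So $v\le3$ at both points $A^ke\pm s_0z$, and (4.1) gives $s_0\|Cz\|\le\sqrt3R$. With (8.2), we obtain
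$$R\ge\frac{N^{1/p}G_k}{4\sqrt3\,n2^n}\ge\frac{(T/k)^{1/p}G_k}{42\,n\sqrt{n+1}\,2^n}.\qquad\blacksquare$$

**Proof of Lemma 4.5.** List the eigenvalues $\lambda_1,\dots,\lambda_n$ with multiplicity. Let $D_i$ be the closed disc with centre $\lambda_i$ and radius $r_i=(1-|\lambda_i|)/2$. Let $\Gamma_1,\dots,\Gamma_J$ be the connected components of $\bigcup_iD_i$. Take $P_j$ to be the spectral projector for the eigenvalues in $\Gamma_j$, and $\alpha_j$ to be the smallest radius among its discs. Then $\alpha_j\in[\frac1{2T},\frac12]$, and $|z|\le1-\alpha_j$ on $\Gamma_j$.

If $D_i$ meets $D_{i'}$, then $2|r_i-r_{i'}|\le|\lambda_i-\lambda_{i'}|\le r_i+r_{i'}$, so their radii differ by a factor of at most $3$. By connectedness, the same holds for consecutive radii of $\Gamma_j$ in sorted order. Hence
$$\sum_{\lambda_i\in\Gamma_j}r_i\le3^n\alpha_j. \tag{8.4}$$
In particular, $\partial\Gamma_j$ consists of circular arcs of total length at most $2\pi\,3^n\alpha_j$.

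Fix $z\in\partial\Gamma_j$, and put $a=1-|z|\ge\alpha_j$ and $t=1+a$. For every $i$ we have $|z-\lambda_i|\ge r_i$, so $a\le2r_i+|z-\lambda_i|\le3|z-\lambda_i|$. It follows that
$$|t^2-\bar\lambda_iz|\le t^2-|z|^2+|z-\lambda_i|=4a+|z-\lambda_i|\le13|z-\lambda_i| .$$
The Blaschke product
$$b(\zeta)=\prod_{i=1}^n\frac{t(\zeta-\lambda_i)}{t^2-\bar\lambda_i\zeta}$$
therefore satisfies $|b(z)|\ge13^{-n}$. It has modulus one on $|\zeta|=t$.

By Cramer's rule, $b(\zeta)C(\zeta I-A)^{-1}E$ extends holomorphically to $|\zeta|\le t$. The maximum principle, the Neumann series and summation by parts give
$$13^{-n}\|C(zI-A)^{-1}E\|\le\sum_{k\ge0}t^{-k-1}g_k=\sum_{k\ge0}a\,t^{-k-1}G_k\le m\sum_{k\ge0}a\,t^{-k-1}k^{1/p}.$$
The weights $a\,t^{-k-1}$ form a probability distribution with mean $1/a$. By Jensen's inequality, the right side is at most $ma^{-1/p}\le m\alpha_j^{-1/p}$. Inserting this bound into
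$$CA^kP_jE=\frac1{2\pi\mathrm i}\oint_{\partial\Gamma_j}z^k\,C(zI-A)^{-1}E\,dz$$
proves (4.4).

For (4.5), let
$$b_j(\zeta)=\prod_{\lambda_i\in\Gamma_j}\frac{\zeta-\lambda_i}{1-\bar\lambda_i\zeta},\qquad 1-\overline{b_j(0)}\,b_j(\zeta)=\sum_{k\ge0}\varphi_k\zeta^k .$$
Since $b_j(A)P_j=0$, we have $CP_je=\sum_k\varphi_kCA^kP_je$. Parseval's identity and (8.4) give
$$\sum_k|\varphi_k|^2=1-|b_j(0)|^2=1-\prod_{\lambda_i\in\Gamma_j}|\lambda_i|^2\le4\sum_{\lambda_i\in\Gamma_j}r_i\le4\cdot3^n\alpha_j .$$
The Cauchy–Schwarz inequality now gives (4.5). $\blacksquare$

**Proof of Theorem 4.2.** (i) We have $\sum_k(1-\alpha_j)^{kq}\le1/\alpha_j$. So (4.4) and the triangle inequality give $\|g\|_q\le n39^nm$. Combine this with Lemma 4.4.

(ii) Put $\beta_j=\alpha_j/2\ge1/(4T)$, and define seminorms on $\mathbb R^n$ by
$$N_j(e)^2=\alpha_j\sum_{k\ge0}(1-\beta_j)^{-2k}\|CA^kP_je\|^2 .$$
The series converges because $r(AP_j)\le1-\alpha_j$. Each $N_j^2$ is a real positive semidefinite quadratic form, and shifting the index gives $N_j(Ae)\le(1-\beta_j)N_j(e)$.

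Let $K=\sqrt{2n}\,39^nm$. For $w\in W$, we use (4.4), $\|w\|\le\sqrt n/2$ and $1-\alpha_j\le(1-\beta_j)^2$ to get
$$N_j(Ew)\le\frac{\sqrt n}2\,39^nm\,\alpha_j^{1/q}\Big(\alpha_j\sum_k(1-\beta_j)^{2k}\Big)^{1/2}\le K\beta_j^{1/q}.$$
Thus $N_j(Ae+Ew)\le(1-\beta_j)N_j(e)+\beta_j\cdot K\beta_j^{-1/p}$. Convexity of the $p$th power yields
$$N_j(Ae+Ew)^p\le(1-\beta_j)N_j(e)^p+K^p. \tag{8.5}$$

Now define
$$v(e)=\frac14\Big(1+\frac1{4nTK^p}\sum_{j=1}^JN_j(e)^p\Big).$$
This is a convex sum of squares of degree $p$ with $v(0)=\frac14$. Summing (8.5) over $j$ gives the first inequality in (4.3). The second follows by treating the cases $v(e)\ge1$ and $v(e)\le1$ separately.

Finally, $4v\ge1$ and $p\ge2$ imply
$$N_j\le K(4nT)^{1/p}(4v)^{1/p}\le4\sqrt n\,KT^{1/p}\sqrt v .$$
By (4.5),
$$\|Ce\|\le2\cdot3^{n/2}\sum_jN_j(e)\le8n^{3/2}3^{n/2}KT^{1/p}\sqrt{v(e)} .$$
Since $m\le\|g\|_q$, this gives (4.1) with $R=\bar c_nH_p$. $\blacksquare$

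**Proof of Theorem 5.1.** (i) Take $v$ and $R$ from Theorem 4.2(ii), and set $\mathcal V(x,\hat x)=v((x-\hat x)/h)$. By (3.1) and (4.3), this is an ABF with $\rho=1$, $\gamma=1-1/(8T)$ and $\sigma=(Rh)^{-2}$. It is total because (4.2) at $e=0$ gives $v\le1$ on $W$.

(ii) Put $R=\frac12c_nH_p$ and suppose that the claim fails. Then there are pitches $h_i\to0$ and total polynomial ABFs $\mathcal V_i$ of degree at most $p$ with $\sqrt{\rho_i/\sigma_i}\le Rh_i$. Write $\mathcal Q_i$ and $\hat f_i$ for the corresponding quantizers and models. Totality forces $\rho_i>0$. Define
$$v_i(e,y)=\mathcal V_i(y+h_ie,\,y)/\rho_i ,$$
a polynomial of degree at most $p$.

The point $x^*=f(x^*,\nu)$ is interior to $X$. Let $Y$ be a closed cube around it in the interior of $X$. For large $i$, totality gives $0\le v_i\le1$ on $W\times(Y\cap h_i\mathbb Z^n)$.

It follows that the coefficients of the $v_i$ are bounded. Otherwise, normalizing them and passing to a limit would give a nonzero polynomial that vanishes on $W\times Y$. We pass to a subsequence along which $v_i\to v_\infty$ coefficientwise and $f(\mathcal Q_i(x^*),\nu)/h_i$ converges modulo $\mathbb Z^n$ to some $\theta$. Set $v(e)=v_\infty(e,x^*)$.

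Take $z\in\mathbb Z^n$ such that $\theta+Az$ is congruent modulo $\mathbb Z^n$ to an interior point $w$ of $W$. By Kronecker's theorem, the points $w$ obtained in this way are dense in $W$. Put $y_i=\mathcal Q_i(x^*)+h_iz$ and $y_i^+=\hat f_i(y_i,\nu)$. Both sequences tend to $x^*$.

Since $f(\cdot,\nu)$ is $C^1$, we have $f(y_i,\nu)/h_i\to\theta+Az$ modulo $\mathbb Z^n$. Hence $(f(y_i,\nu)-y_i^+)/h_i\to w$, and for each fixed $e\in\mathbb R^n$,
$$e_i^+:=\frac{f(y_i+h_ie,\nu)-y_i^+}{h_i}\longrightarrow Ae+w .$$
For large $i$ we have $y_i\in\hat X$ and $y_i+h_ie\in X$. Definition 3.1 and totality then give
$$\|e\|^2\le R^2v_i(e,y_i),\qquad v_i(e_i^+,y_i^+)\le\max\{v_i(e,y_i),1\},\qquad v_i(0,y_i)\le1 .$$
Let $i\to\infty$, and extend to all $w\in W$ by continuity. Then $v$ is a certificate of degree at most $p$ and radius $R<c_nH_p$. This contradicts Theorem 4.2(i).

For a linear system with $A$ Schur, the point $x^*=(I-A)^{-1}B\nu$ is the limit of a trajectory in $X$. So it lies in $X$, and (ii) applies under Assumption 1. $\blacksquare$

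**Proof of Corollary 5.3.** Part (i) follows from Theorem 5.1(i), since $\|g\|_q\le\kappa$ and $T\le\kappa$.

For (ii), totality gives $\|x-\mathcal Q(x)\|\le\epsilon$ on $X$. As $X$ contains a ball, this forces $h\le2\epsilon<h_0$ once $\epsilon$ is small. Theorem 5.1(ii) then gives $h\le2\epsilon/(c_nH_p)$. The cells of $\hat X$ have volume $h^n$ and cover $X$, which gives the bound. $\blacksquare$

**Proof of Corollary 6.1.** The norm, the time constant and $\kappa$ are continuous on the open set of Schur matrices. Near the padded matrix $A_\star$, the first two are at least $T/2$, and $T\le\kappa\le2T$. Since $\|g\|_q\ge\|A\|$, we get $H_p\ge(\kappa/4)^{1+1/p}\ge\kappa^{1+1/p}/8$. Now apply Theorem 5.1(ii). $\blacksquare$

**Proof of Theorem 6.2.** Write $R=\operatorname{rad}\Omega$. Every invariant set contains $W$, and hence the point $A_\star(0,\frac12,0)=(T/2,0,0)$. So $R\ge T/2$.

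(i) Put $L=\frac1{360}\big(T/(48p^2)\big)^{1/p}$. Since $(48p^2)^{1/p}\le14$, it suffices to prove $R\ge LT/2$. We may assume $L\ge1$, so that $T\ge48p^2$.

Let $\mu=\max\{y:(0,0,y)\in\Omega\}>0$, and define
$$\Pi(u,t)=v(uT/2,\,0,\,t\mu)-1,\qquad\psi(t)=\Pi(0,t),\qquad S=\max_{[0,1]}|\psi| .$$
We have $\psi(t)>0$ for $t>1$, so $S>0$. Invariance gives $\psi(\lambda^k)\le0$ for all $k\ge0$. Every point of $[0,1]$ lies within $1/T$ of some $\lambda^k$, and Markov's inequality gives $|\psi'|\le2p^2S$ on $[0,1]$. Thus $\psi<S$ on $[0,1]$, and so $\psi(t_*)=-S$ for some $t_*\in[0,1]$.

For $|u|\le1$ and $t\in[2,4]$, disturbances in $W$ produce the trajectory
$$(0,0,\lambda^{-2}t\mu)\to(0,u/2,\lambda^{-1}t\mu)\to(uT/2,0,t\mu)\to(0,0,\lambda t\mu).$$
It ends outside $\Omega$, so (4.2) gives $\psi(\lambda t)\le\Pi(u,t)\le\psi(\lambda^{-2}t)$. This includes the case $u=0$.

The interval $[\lambda t,\lambda^{-2}t]$ lies in $[0,8]$ and has length at most $24/T$. On $[0,8]$, Chebyshev's inequality gives $|\psi'|\le2p^230^pS$. Therefore
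$$|\Pi(u,t)-\psi(t)|\le48p^230^pS/T\qquad\text{on }[-1,1]\times[2,4].$$
Chebyshev's inequality in $t$ and then in $u$ yields
$$|\Pi(L,t_*)-\psi(t_*)|\le48p^2(360L)^pS/T=S .$$
Hence $\Pi(L,t_*)\le0$, and $R\ge LT/2$.

(ii) Write $p=6d$. Put $\xi=(2T)^{1/(2d)}$ and $\theta_i=\xi^{1-2i}$, and define
$$\omega(s)=\xi\sum_{i=1}^d\frac{2\theta_is}{s^2+\theta_i^2}.$$
This function has the sign of $s$ and is at most $d\xi$. Every $s\in[\frac1{2T},1]$ lies within a factor $\xi$ of some $\theta_i$. So $\omega(s)\ge2\xi^2/(1+\xi^2)\ge1$ on that interval.

With $L=(d\xi)^{1/(2d)}\ge1$, set
$$\Omega=\Big\{e:\ \Big(\frac{e_1}{4LT}\Big)^{2d}+e_2^{2d}\le\omega\Big(1-\frac{e_3^2}{T^2}\Big)\Big\}.$$
Clearing the positive denominators turns this into one polynomial inequality of degree $6d$. The set contains $0$, and its points satisfy $|e_1|\le4L^2T$, $|e_2|\le L$ and $|e_3|\le T$. Hence
$$R\le\sqrt{18}\,L^2T=\sqrt{18}\,d^{1/d}(2T)^{1/(2d^2)}\,T\le9\,T^{1+18/p^2}.$$

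For $e\in\Omega$ and $w\in W$, the successor $e^+=A_\star e+w$ satisfies
$$|e_1^+|\le2LT,\qquad|e_2^+|\le\tfrac12,\qquad|e_3^+|\le T-\tfrac12 .$$
At $e^+$, the left side of the defining inequality is at most $\frac12$. The argument of $\omega$ lies in $[\frac1{2T},1]$, so the right side is at least $1$. Thus the compact set $A_\star\Omega+W$ lies in the interior of $\Omega$. This inclusion persists for all $A$ close to $A_\star$.

(iii) Now let $\mu=\max_{e\in\Omega}e_3>0$ and $L=2R/T\ge1$. Write
$$\Pi(u,t)=v\big(uT/2,\,0,\,(1+t)\mu\big)-1=\sum_{j=0}^pa_j(u)\,t^j,\qquad t_k=1-\lambda^k\quad(k\ge2).$$

Let $|u|\le1$, and start at a point of $\Omega$ with $e_3=\mu$. Apply $w=(0,u/2,0)$ at step $k-1$ and $w=0$ at the other steps. After $k$ steps the state is $(uT/2,0,\lambda^k\mu)$, so $\Pi(u,-t_k)\le0$. Also, $\Pi>0$ whenever $t>0$ or $u>L$. Consequently,
$$\Pi(u,t_k)\,\Pi(u,-t_k)\ \begin{cases}\le0,&u\in[-1,1],\\ \ge0,&u\in[L,3L].\end{cases} \tag{8.6}$$

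Let $M_j$ and $M_j'$ be the maxima of $|a_j|$ on $[-1,1]$ and on $[L,3L]$. Chebyshev's inequality gives $6^{-p}M_j\le M'_j\le(6L)^pM_j$. Suppose that, for some $j$ and some $t=t_k$,
$$M_jt^j>(36L)^p\sum_{i\ne j}M_it^i. \tag{8.7}$$
Then each of the two intervals contains a point $u$ with $|a_j(u)|t^j>\sum_{i\ne j}|a_i(u)|t^i$. At both points, the product in (8.6) is nonzero and has sign $(-1)^j$. This contradicts (8.6), so (8.7) fails at every $t_k$.

The convex piecewise linear function $s\mapsto\max_{j:M_j>0}(\ln M_j+js)$ has at most $p$ breakpoints. Put $K=4(36L)^p$. If $\ln t$ is farther than $\ln K$ from all breakpoints, the maximizing index $j$ satisfies $M_it^i\le K^{-|i-j|}M_jt^j$ for all $i$. Since $2/(K-1)<(36L)^{-p}$, this implies (8.7). Hence every $\ln t_k$ lies within $\ln K$ of a breakpoint.

Finally, $t_2\le2/T$, $t_{k+1}\le2t_k$ and $t_k\to1$. So $[\ln(2/T),0)$ is covered by at most $p$ intervals of length $\ln(2K^2)$. This gives
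$$T\le2(2K^2)^p=2\cdot32^p(36L)^{2p^2}\le(100L)^{2p^2},$$
and therefore $R=LT/2\ge\frac1{200}T^{1+1/(2p^2)}$. $\blacksquare$
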